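\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{\bf Bounded overlap of quadratic constraints: the $\mathcal S$-procedure and exact solvability when level sets cross}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\small{\bf Abstract}\ We study nonconvex quadratic programs with arbitrarily many quadratic constraints, of which no point violates more than $k$. The non-alternative arrangements of Nguyen and Sheu, and the later theory of non-intersecting constraints, concern $k=1$. We prove three results for all $k$. First, given a linear space of Hessians that contains the identity, the $\mathcal S$-procedure is lossless for all regular programs of this kind if and only if the least eigenvalue of every matrix in the space has multiplicity at least $k$. Second, for arbitrary normalized data on the unit ball, a piecewise $\mathcal S$-procedure is $\varepsilon$-accurate, with a number of pieces and of constraints that depends on $k$ and $\varepsilon$ only. Third, for rational data of length $L$, the optimal value can be computed exactly in time $L^{O(k)}$, with no boundedness, convexity or Slater condition. The order of this exponent is optimal under the Exponential Time Hypothesis.

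\medskip
{\bf Key words} Nonconvex quadratic programming, overlap of constraints, $\mathcal S$-procedure, Strong duality, Helly-type theorem, Polynomial-time algorithm.
\end{quote}

\section{Introduction}

The object of this paper is the program
\begin{equation}\label{P}
\begin{array}{cl}
{\rm(P)} & \nu^*=\inf\limits_{x\in\R^n}\ f(x)=x^TAx+2a^Tx+a_0\\[2pt]
& \text{s.t. } g_j(x)=x^TB_jx+2b_j^Tx+c_j\le0,\quad j=1,\dots,m,
\end{array}
\end{equation}
with symmetric $A,B_j$ and with $m$ arbitrary. We write $\D$ for the feasible set, $\{f<\gamma\}$ for $\{x:f(x)<\gamma\}$, and $\Ball$ for the closed unit ball. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Given $\gamma\in\R$, the $\mathcal S$-procedure is called \emph{lossless} when the following statements are equivalent.
\begin{itemize}
\item[] ${\rm(S_1)}$\ \ $f(x)\ge\gamma$ for all $x\in\D$.
\item[] ${\rm(S_2)}$\ \ There are $\lambda_j\ge0$ with $f(x)-\gamma+\sum_j\lambda_jg_j(x)\ge0$ for all $x\in\R^n$.
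\end{itemize}

Problem (P) is NP-hard. The tractable classes nearest to our work are the following.
\begin{itemize}
\item{[Non-Alter]} (Nguyen and Sheu \cite[2020]{NS}): $m=2$, neither zero set separates the other, and a weak form of the Slater condition holds. Then $\nu^*$ can be computed in polynomial time. Apart from some degenerate cases, the $\mathcal S$-procedure is lossless and one of the two constraints already determines $\nu^*$.
\item{[NI]} (Non-Intersecting constraints): $m$ is arbitrary, but no two zero sets cross. Exact semidefinite (SDP) relaxations under conditions of this type are due to Argue et al.\ \cite[2023]{AKW}, Joyce and Yang \cite[2024]{JY}, and Arima et al.\ \cite[2024]{AKK}. Yang et al.\ \cite[2018]{YAB} and Kojima et al.\ \cite[2025]{KKA} add such constraints to a problem whose relaxation is already exact.
\item{[QMP]} (Quadratic Matrix Programs): $A$ and the $B_j$ have the form $I_p\otimes Q$, and $m\le p$. The SDP relaxation is exact under a definiteness condition, by Beck \cite[2007]{Beck} and Wang and K{\i}l{\i}n\c{c}-Karzan \cite[2024]{WK}. The analogue for complex variables and $m\le2$ is due to Fradkov and Yakubovich \cite[1979]{FY}.
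\item{[Fixed-$m$]}: $m$ is a constant. Bienstock \cite[2016]{Bi}, building on Barvinok \cite[1993]{Ba}, solves (P) to any precision in polynomial time when one constraint is strictly convex. Grigoriev and Pasechnik \cite[2005]{GP} give an exact feasibility algorithm and announce one for minimization.
\end{itemize}

The first two classes forbid crossings, and the last two limit the number of constraints. We permit both any number of crossings and any number of constraints.
\begin{itemize}
\item{[$k$-Overlap]} ($k\ge1$): for all distinct indices $j_0,\dots,j_k$, the system
\begin{equation}\label{unsolv}
g_{j_0}(x)>0,\quad g_{j_1}(x)>0,\quad\dots,\quad g_{j_k}(x)>0
\end{equation}
is unsolvable.
\end{itemize}
The definition is suggested by \cite{NS}, where the unsolvability of \eqref{unsolv} with $k=1$ is the step that leads to strong duality. We extend each of the three conclusions of that paper to every $k$.

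\smallskip
\noindent{\bf (a) Lossless $\mathcal S$-procedure} (Theorem \ref{thm:S}). Throughout, $\cL$ is a linear space of symmetric matrices containing $I_n$, and
$$\mu(\cL)=\min_{H\in\cL}\ (\text{multiplicity of the least eigenvalue of }H).$$
Under two regularity assumptions, ${\rm(S_1)}\Leftrightarrow{\rm(S_2)}$ holds for all problems in [$k$-Overlap] with $A,B_j\in\cL$ \emph{if and only if} $k\le\mu(\cL)$. The case $k=1$ contains the $\mathcal S$-procedure of \cite{NS}. In [QMP], the condition $m\le p$ is replaced by $k\le p$.

\smallskip
\noindent{\bf (b) Few constraints decide} (Theorem \ref{thm:piece} and Corollary \ref{cor:helly}). Beyond this threshold, for normalized data on $\Ball$, accuracy $\varepsilon$ is reached by using different multipliers on $2^{O(k^2/\varepsilon^2)}$ cells, with at most $60k$ constraints in each. Neither $n$ nor $m$ enters these numbers.

\smallskip
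\noindent{\bf (c) Polynomial time} (Theorem \ref{thm:exact}). For rational data of length $L$, the value $\nu^*$ is computed exactly in $L^{O(k)}$ bit operations. The only hypothesis is that \eqref{unsolv} has no solution \emph{near} $\D$. This covers [Non-Alter], [NI] with finitely many constraints, and [Fixed-$m$].

\smallskip
Section 2 discusses the class and the assumptions. Section 3 derives two consequences of the unsolvability of \eqref{unsolv}. Section 4 proves (a), (b) and (c).

\section{Which problems lie in [$k$-Overlap], and which do not?}

For $x\in\R^n$ and $\Omega\subset\R^n$ put
$$V(x)=\{j:g_j(x)>0\},\qquad \kappa(\Omega)=\max_{x\in\Omega}|V(x)|,\qquad\kappa(\emptyset)=0.$$
Thus [$k$-Overlap] means $\kappa(\R^n)\le k$. It holds when $m\le k$. It also holds when the constraints split into $k$ families, each with pairwise disjoint sets $\{g_j>0\}$. For instance, $k$ constraints $l_i\le q_i(x)\le u_i$ with $l_i\le u_i$ are allowed, and so are $k$ equations. If no feasible point has more than $k$ active constraints, then $\kappa(U)\le k$ for some open $U\supset\D$, however large $\kappa(\R^n)$ may be.

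The space of all symmetric matrices has $\mu=1$. Hermitian forms on $\mathbb C^r=\R^{2r}$ have $\mu=2$, quaternionic Hermitian forms have $\mu=4$, and the matrices $I_p\otimes Q$ have $\mu=p$.

The following assumptions are used for (a) only.

\medskip
\noindent{\bf Assumption 1:} If $d^TAd<0$, then $d^TB_jd>0$ for some $j$.

\noindent{\bf Assumption 2:} For each $x$ there is a $y$ with $g_j(y)<0$ for all $j\in V(x)$.

\medskip
\noindent{\bf $-$ On Assumption 1:} It follows from ${\rm(S_2)}$, which forces $A+\sum_j\lambda_jB_j\succeq0$. So it is necessary for the conclusion we seek. It holds whenever some nonnegative combination of the $B_j$ is positive definite. For $k=1$ and non-affine constraints it comes for free.

\begin{lemma}\label{lem:free}
Let $\kappa(\R^n)\le1$, $\D\ne\emptyset$, and $B_j\ne0$ for all $j$. Then ${\rm(S_1)}$ implies Assumption 1.
\end{lemma}

\begin{proof}
Suppose that $d^TAd<0$ and $d^TB_jd\le0$ for all $j$. For a small open ball $U$ around $d$ and a large $t_0$, the two connected sets $C_\pm=\{\pm tu:u\in U,\ t>t_0\}$ lie in $\{f<\gamma\}$. They are covered by the disjoint open sets $\{g_j>0\}$. Hence $C_+\subset\{g_i>0\}$ and $C_-\subset\{g_l>0\}$ for some $i,l$.

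It follows that $u^TB_iu\ge0$ on $U$. So $d$ is a local minimizer of this form, which gives $B_i\succeq0$ and $B_id=0$. The same is true of $B_l$. Two nonzero positive semidefinite forms are both positive in some direction, and far along it both constraints are violated. Therefore $i=l$.

Let $x\in\D$. For large $t$ we have $x\pm td\in C_\pm$. Since $B_id=0$, we get $2g_i(x)=g_i(x+td)+g_i(x-td)>0$, a contradiction.
\end{proof}

\noindent{\bf $-$ On Assumption 2:} It is weaker than the Slater condition, since it concerns only constraints that can be violated together. For $k=1$ it holds as soon as each $g_j$ takes a negative value, so a pair $g,-g$ is admitted.

The hypotheses of \cite[Theorem 4.2]{NS} include that $\D\neq\emptyset$ and that both constraints are non-affine and take negative values. They imply $\kappa(\R^n)\le1$ by \cite[Theorem 3.1]{NS}. In view of Lemma \ref{lem:free}, that $\mathcal S$-procedure is a special case of Theorem \ref{thm:S} with $m=2$, $k=1$.

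\begin{example}
From a ball in $\mathbb C^r$ remove any number of open Hermitian ellipsoids lying inside it. Their shapes are arbitrary and they may cross in pairs, forming chains and cycles, but no three have a common point. Then $k=2=\mu$. If a Slater point exists, Theorem \ref{thm:S} gives strong duality for every objective with a Hermitian quadratic part. Once two ellipsoids cross, the problem is outside [NI] and [QMP].
\end{example}

\begin{example}\label{ex:chain}
Let $n=1$, let $M$ be a positive integer, and put $g_j(x)=M^{-2}-(x-j/M)^2$ for $j=-M,\dots,M$. Here $k=2$, and $\max_jg_j\ge\frac34M^{-2}$ on $\Ball$. The point $j/M$ violates only $g_j$, so all $2M+1$ constraints are needed to exclude $\Ball$. Thus for $k\ge2$ no bounded number of constraints decides the problem exactly, and (b) must involve $\varepsilon$.
\end{example}

\begin{example}\label{ex:net}
Take the constraint $1-\|x\|^2\le0$ and the constraints $u^Tx-\frac14\le0$, where $u$ runs through a fine finite net of the unit sphere. Any $n-1$ of them have a common solution in $\Ball$, but no point satisfies them all within $\frac14$. So (b) fails without a bound on the overlap.
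\end{example}

\section{Two consequences of the unsolvability of \eqref{unsolv}}

The first result of this section is a theorem of the alternative. It counts the overlap only on a sublevel set of $f$.

\begin{theorem}\label{thm:alt}
Let $A,B_j\in\cL$ and $1\le k\le\mu(\cL)$. Suppose that ${\rm(S_1)}$ and Assumption 1 hold and that $\kappa(\{f<\gamma\})\le k$. Then there are a set $I$ of at most $k$ indices, contained in $V(x)$ for some $x$, and numbers $\lambda_0\ge0$, $\lambda_j\ge0$ $(j\in I)$, not all zero, such that
$$\lambda_0(f-\gamma)+\sum_{j\in I}\lambda_jg_j\ge0\quad\text{on }\R^n.$$
\end{theorem}

For the second, given a quadratic function $q$ with quadratic part $x^TQx$, write
$$q[x,S]=q(x)+\tr(QS),\qquad S\succeq0.$$
The SDP relaxation of (P) minimizes $f[x,S]$ subject to $g_j[x,S]\le0$ for all $j$. Additive errors require a scale, which we fix by
\begin{equation}\label{norm}
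\|A\|\le1,\qquad\|B_j\|\le1,\qquad\|b_j\|\le1\quad(j=1,\dots,m).
\end{equation}

\begin{theorem}\label{thm:round}
Assume \eqref{norm} and $\kappa(\R^n)\le k$. Let $S\succeq0$, $\|x\|^2+\tr S\le1$, and $g_j[x,S]\le0$ for all $j$. For every $\eta>0$ one can construct $y\in\Ball$ with
$$f(y)\le f[x,S]+(60k+2)\|S\|,\qquad g_j(y)\le\eta+(60k+2)\|S\|\quad\text{for all }j.$$
\end{theorem}

The error is governed by the largest eigenvalue of $S$ rather than by its trace. Each theorem needs one lemma. The first is classical (Kaplan and Yorke \cite[1979]{KY}), and we recall its proof.

\begin{lemma}\label{lem:deg}
Let $G:\R^k\to\R^k$ have quadratic forms as components. Then $G(w)\in\R w$ for some $w\ne0$.
\end{lemma}

\begin{proof}
This is clear for $k=1$. If it fails for some $k\ge2$, then $\phi=G/\|G\|$ is a smooth self-map of the unit sphere with $\phi(w)\ne-w$ everywhere. So $\phi$ is homotopic to the identity and has degree one. But $\phi(-w)=\phi(w)$, so a regular value has an even number of preimages, and the degree is even.
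\end{proof}

The second lemma carries the bound on the overlap over to the SDP relaxation. The fourth-moment estimate in its proof follows He et al.\ \cite[2008]{HLNZ}.

\begin{lemma}\label{lem:lift}
Let $\kappa(\R^n)\le k$. For all $x$ and $S\succeq0$, at most $60k$ indices satisfy $g_j[x,S]>0$.
\end{lemma}

\begin{proof}
Let $\xi$ be Gaussian with mean $x$ and covariance $S$, so that $\E g_j(\xi)=g_j[x,S]$. Since $\sum_j\Pr(g_j(\xi)>0)=\E|V(\xi)|\le k$, it suffices to show that $Y=g_j(\xi)-\E g_j(\xi)$ satisfies $\Pr(Y\ge0)\ge1/60$. This is trivial if $Y=0$ almost surely, so scale to $\E Y^2=1$.

After diagonalization, $Y=\sum_iY_i$ with $Y_i=\alpha_i(\zeta_i^2-1)+\beta_i\zeta_i$ and independent standard normal $\zeta_i$. We have
$$\E Y_i^2=2\alpha_i^2+\beta_i^2,\qquad \E Y_i^4=60\alpha_i^4+60\alpha_i^2\beta_i^2+3\beta_i^4\le15(\E Y_i^2)^2,$$
and so $\E Y^4\le15$ by independence. H\"older's inequality $1\le(\E|Y|)^{2/3}(\E Y^4)^{1/3}$ gives $\E|Y|\ge15^{-1/2}$. Finally, $\frac12\E|Y|=\E\max(Y,0)\le\Pr(Y>0)^{1/2}$ by the Cauchy--Schwarz inequality.
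\end{proof}

The next proof bounds the number of negative eigenvalues of a Lagrangian. Bounds in terms of the total number of constraints go back to Yuan \cite[1990]{Yu} and Chen and Yuan \cite[1999]{CY}; see also Agrachev \cite[1990]{Ag}. What removes $m$ here is that a point which violates $k$ constraints must satisfy all the others.

\begin{proof}[\bf Proof of Theorem \ref{thm:alt}]
We may take $\gamma=0$. If $f\ge0$ everywhere, choose $I=\emptyset$ and $\lambda_0=1$. Otherwise put $\omega(x)=1+\|x\|^2$ and $\tilde f=f+\eta\omega$, with $\eta>0$ so small that $\Omega=\{\tilde f<0\}$ is nonempty. Note that $\Omega\subset\{f<0\}$.

\smallskip
\noindent\emph{Step 1: a margin.} For a quadratic function $q$, let $\hat q$ be the quadratic form on $\R^{1+n}$ with $\hat q(1,x)=q(x)$. Consider the compact set of unit vectors $z=(t,x)$ with $\hat f(z)\le-\eta$. On it $\max_j\hat g_j$ is positive, by ${\rm(S_1)}$ when $t\neq0$ and by Assumption 1 when $t=0$. Choose $0<\theta<\eta$ such that $\max_j\hat g_j\ge2\theta$ there, and put
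$$\tilde g_j=g_j-\theta\omega,\qquad\tilde A=A+\eta I_n,\qquad\tilde B_j=B_j-\theta I_n.$$
Then
\begin{align}
&\max_j\tilde g_j\ge\theta\omega\quad\text{on }\Omega,\label{m1}\\
&w^T\tilde Aw<0\ \Longrightarrow\ w^T\tilde B_jw>0\ \text{ for some }j.\label{m2}
\end{align}

\noindent\emph{Step 2: the multipliers.} On $\Omega$ define
$$\Phi(x)=\sum_{j=1}^m\max\{\tilde g_j(x),0\}^3,\qquad F(x)=\frac{\Phi(x)}{-\tilde f(x)}.$$
By \eqref{m1}, $\Phi\ge\theta^3\omega^3$. So $F\to\infty$ at the boundary of $\Omega$ and at infinity, and $F$ has a global minimizer $x^*\in\Omega$. Let $I=\{j:\tilde g_j(x^*)>0\}$. Then $I\subset V(x^*)$, so $|I|\le k$. Put
$$\lambda_0=\frac{-1}{\tilde f(x^*)}>0,\qquad\lambda_j=\frac{3\tilde g_j(x^*)^2}{\Phi(x^*)}\quad(j\in I),\qquad\Lambda=\lambda_0\tilde f+\sum_{j\in I}\lambda_j\tilde g_j.$$
We have $\nabla\Lambda(x^*)=\nabla\log F(x^*)=0$ and $\Lambda(x^*)=-1+3=2$. Hence
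\begin{equation}\label{Lag}
\Lambda(x^*+u)=2+u^THu,\qquad H=\lambda_0\tilde A+\sum_{j\in I}\lambda_j\tilde B_j\in\cL.
\end{equation}

Define the linear map $Tu=(\nabla\tilde g_j(x^*)^Tu)_{j\in I}$. If $Tu=0$, then also $\nabla\tilde f(x^*)^Tu=0$, because $\nabla\Lambda(x^*)=0$. The terms of $\Phi(x^*+su)$ with $j\notin I$ are $O(|s|^3)$. So for such $u$,
$$\log F(x^*+su)=\log F(x^*)+s^2u^THu+O(|s|^3).$$
Thus $H$ is positive semidefinite on $\ker T$.

\smallskip
\noindent\emph{Step 3: $H\succeq0$.} Suppose not. Since $k\le\mu(\cL)$, $H$ is negative definite on a subspace $W$ of dimension $k$. Then $W\cap\ker T=\{0\}$. Consequently $|I|=k$, and $T$ maps $W$ bijectively onto $\R^I$. Apply Lemma \ref{lem:deg} on $W$ to $G(w)=(T|_W)^{-1}(w^T\tilde B_jw)_{j\in I}$. We obtain $0\ne w\in W$ and $t\in\R$ with
\begin{equation}\label{second}
t\,\nabla\tilde g_j(x^*)^Tw+w^T\tilde B_jw=0\qquad(j\in I).
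\end{equation}
Multiplying by $\lambda_j$, summing, and using $\nabla\Lambda(x^*)=0$, we find
\begin{equation}\label{down}
\lambda_0\big(t\,\nabla\tilde f(x^*)^Tw+w^T\tilde Aw\big)=w^THw<0.
\end{equation}

\noindent Case 1: $t\ne0$. Put $x'=x^*+w/t$. By \eqref{second}, $\tilde g_j(x')=\tilde g_j(x^*)>0$ for $j\in I$. By \eqref{down}, $\tilde f(x')<\tilde f(x^*)$, so $x'\in\Omega$. The point $x'$ violates the $k$ constraints of $I$, and therefore no other. Hence $\Phi(x')=\Phi(x^*)$ and $F(x')<F(x^*)$, which is impossible.

\smallskip
\noindent Case 2: $t=0$. Now $w^T\tilde B_jw=0$ for $j\in I$, and $w^T\tilde Aw<0$. By \eqref{m2}, $w^T\tilde B_lw>0$ for some $l$, necessarily outside $I$. So $w^TAw<0$, and $w^TB_jw>0$ for all $j\in I\cup\{l\}$. For large $s$, the point $sw$ lies in $\{f<0\}$ and violates $k+1$ constraints. This is impossible too.

\smallskip
\noindent\emph{Step 4: the limit.} By \eqref{Lag} and Step 3, $\Lambda>0$ on $\R^n$. Rescale the multipliers to have sum one. Let $\eta\to0$ along a sequence on which $I$ is constant and the multipliers converge. Since $\theta<\eta$, the pointwise limit is the required inequality.
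\end{proof}

The next proof is a rank reduction in the spirit of Pataki \cite[1998]{Pa}. It moves in short steps orthogonal to the currently critical constraints, as in Lovett and Meka \cite[2015]{LM}.

\begin{proof}[\bf Proof of Theorem \ref{thm:round}]
Every quadratic function $q$ satisfies
\begin{equation}\label{move}
q[y+tu,\,S'-t^2uu^T]=q[y,S']+t\,\nabla q(y)^Tu.
\end{equation}
Starting from $(y,S')=(x,S)$, we maintain the conditions
$$0\preceq S'\preceq S,\quad\|y\|^2+\tr S'\le1,\quad f[y,S']=f[x,S],\quad g_j[y,S']\le\eta\ \text{ for all }j.$$
By Lemma \ref{lem:lift}, $J=\{j:g_j[y,S']>0\}$ has at most $60k$ elements. If $\rank S'>60k+2$, choose a unit vector $u$ in the range of $S'$ that is orthogonal to $y$, to $\nabla f(y)$, and to $\nabla g_j(y)$ for $j\in J$. Let $t>0$ be the largest number with $t\le\eta/4$ and $S'-t^2uu^T\succeq0$. Replace $(y,S')$ by $(y+tu,S'-t^2uu^T)$.

By \eqref{move}, the quantities $\|y\|^2+\tr S'$, $f[y,S']$ and $g_j[y,S']$ for $j\in J$ do not change. For $j\notin J$ the new value is at most $4t\le\eta$, because $\|\nabla g_j(y)\|\le4$ by \eqref{norm}. So the conditions persist.

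Each step lowers the rank of $S'$ or lowers its trace by $\eta^2/16$. After at most $n+16/\eta^2$ steps we have $\rank S'\le60k+2$, and so $\tr S'\le(60k+2)\|S\|$. The theorem follows, since $|\tr(AS')|$ and $|\tr(B_jS')|$ are at most $\tr S'$.
\end{proof}

\section{Solving (P) under bounded overlap}

We begin with the exact range in which the $\mathcal S$-procedure is lossless.

\begin{theorem}\label{thm:S}
Let $\cL$ be a linear space of symmetric matrices containing $I_n$, and let $k\ge1$.
\begin{itemize}
\item[\rm(i)] Let $k\le\mu(\cL)$. If $A,B_1,\dots,B_m\in\cL$, Assumptions 1 and 2 hold, and $\kappa(\{f<\gamma\})\le k$, then ${\rm(S_1)}$ and ${\rm(S_2)}$ are equivalent. At most $k$ nonzero multipliers are needed.
\item[\rm(ii)] Let $k>\mu(\cL)$. Then some problem in {\rm[$k$-Overlap]} with $A,B_j\in\cL$ satisfies Assumptions 1 and 2 and, for some $\gamma$, satisfies ${\rm(S_1)}$ but not ${\rm(S_2)}$.
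\end{itemize}
\end{theorem}

\begin{proof}
(i) Clearly ${\rm(S_2)}$ implies ${\rm(S_1)}$. For the converse apply Theorem \ref{thm:alt}. If $\lambda_0$ were zero, a nontrivial combination $\sum_{j\in I}\lambda_jg_j$ with $I\subset V(x)$ would be nonnegative everywhere, contrary to Assumption 2. So we can divide by $\lambda_0$.

(ii) Let $p=\mu(\cL)$. By shifting and scaling a matrix that attains $\mu(\cL)$, we find $G\in\cL$ whose kernel $W$ has dimension $p$ and whose other eigenvalues are at least $1$. Choose $v_1,\dots,v_{p+1}$ that span $W$ and have sum zero. Put
$$f(x)=x^T(G-I_n)x,\qquad g_j(x)=\|x\|^2-1+v_j^Tx\quad(j=1,\dots,p+1).$$
There are at most $k$ constraints, each $B_j$ is positive definite, and $0$ is a Slater point.

Let $x_W$ be the orthogonal projection of $x$ onto $W$. If $\|x_W\|\ge1$, then $v_j^Tx>0$ for some $j$, so $x\notin\D$. Hence $f(x)\ge-\|x_W\|^2>-1$ on the compact set $\D$, and ${\rm(S_1)}$ holds with some $\gamma>-1$. On the other hand, averaging the inequality in ${\rm(S_2)}$ over two opposite unit vectors of $W$ would give $-1-\gamma\ge0$.
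\end{proof}

Suppose that $\nu^*$ is finite and that (i) applies with $\gamma=\nu^*$. Then the Lagrangian dual attains the value $\nu^*$, and the SDP relaxation is tight by weak duality. Moreover, all but $k$ constraints can be deleted without changing $\nu^*$.

For $k>\mu(\cL)$ one vector of multipliers is not enough. The next theorem shows that a bounded number of them nearly suffices. Its proof branches along eigenvectors with the secant inequalities of Saxena et al.\ \cite[2010]{SBL}. The depth is controlled by an increment argument, related to the one in Barak et al.\ \cite[2011]{BRS}.

\begin{theorem}\label{thm:piece}
Assume \eqref{norm} and $\kappa(\R^n)\le k$. Let $\gamma\in\R$, $0<\varepsilon\le1$, and
$$N=2^{\,1+40(60k+2)^2/\varepsilon^2}.$$
At least one of the following holds.
\begin{itemize}
\item[\rm(i)] Some $y\in\Ball$ has $f(y)\le\gamma+\varepsilon$ and $g_j(y)\le\varepsilon$ for all $j$.
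\item[\rm(ii)] Successive hyperplane cuts divide $\Ball$ into at most $N$ closed cells. For each cell $C$ there are $\lambda_0,\dots,\lambda_m\ge0$, with at most $60k$ of $\lambda_1,\dots,\lambda_m$ nonzero, such that
$$\lambda_0(f-\gamma)+\sum_j\lambda_jg_j>0\quad\text{on }C.$$
In particular, $f>\gamma$ on $\D\cap\Ball$.
\end{itemize}
The point, or the cells and multipliers, can be found by solving $O(N)$ semidefinite programs of size polynomial in $n,m,k,1/\varepsilon$, followed by at most one run of the construction in Theorem \ref{thm:round}.
\end{theorem}

\begin{proof}
Put $\delta=\varepsilon/(2(60k+2))$. We work with pairs $Z=(x,Y)$, $Y$ symmetric, under the Euclidean norm $|Z|^2=\|x\|^2+\tr Y^2$. The functions
$$h_0(Z)=f[x,Y-xx^T]-\gamma,\qquad h_j(Z)=g_j[x,Y-xx^T]$$
are affine in $Z$. We build a binary tree. Each node carries a cell $C$ and a compact convex set $\cK$ that contains $(x,xx^T)$ for all $x\in C$. At the root,
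$$C=\Ball,\qquad\cK=\{Z:Y\succeq xx^T,\ \tr Y\le1\},$$
and $|Z|^2\le2$ on this set. At any node let $\cK^-=\{Z\in\cK:h_0(Z)\le0,\dots,h_m(Z)\le0\}$.

\smallskip
$\odot$ If $\cK^-=\emptyset$, the node is a leaf. We discard it if $C=\emptyset$. Otherwise $\max_{0\le j\le m}h_j$ has a minimum $\tau>0$ on $\cK$, at some $Z^*$. Let $J=\{j:h_j(Z^*)=\tau\}$. By Lemma \ref{lem:lift}, $|J\setminus\{0\}|\le60k$. Near $Z^*$ the maximum equals $\max_{j\in J}h_j$. So $Z^*$ minimizes this convex function on $\cK$ locally, and hence globally. By the minimax theorem, a convex combination of the $h_j$ with $j\in J$ is at least $\tau$ on $\cK$. Evaluating it at $(x,xx^T)$ gives the inequality in (ii).

\smallskip
$\odot$ If $\cK^-\ne\emptyset$, let $\bar Z=(\bar x,\bar Y)$ be its point of least norm, and put $S=\bar Y-\bar x\bar x^T$. If $\|S\|\le\delta$, Theorem \ref{thm:round} with $\eta=\varepsilon/2$ gives (i), and we stop.

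\smallskip
$\odot$ If instead $\|S\|>\delta$, let $u$ be a unit eigenvector for the largest eigenvalue of $S$, and let $t=u^T\bar x\in[-1,1]$. For $\sigma=\pm1$ create a child with
\begin{gather*}
C_\sigma=C\cap\{\sigma(u^Tx-t)\ge0\},\qquad\cK_\sigma=\cK\cap\{\ell_\sigma\ge0\},\\
\ell_\sigma(x,Y)=(\sigma+t)u^Tx-u^TYu-\sigma t.
\end{gather*}
This is valid, since $\ell_\sigma(x,xx^T)=\sigma(u^Tx-t)(1-\sigma u^Tx)\ge0$ on $C_\sigma$.

\smallskip
It remains to bound the depth. The function $\ell_\sigma$ is $\sqrt5$-Lipschitz, and $\ell_\sigma(\bar Z)=-\|S\|<-\delta$. So every $Z\in\cK_\sigma^-$ satisfies $|Z-\bar Z|^2>\delta^2/5$. Such a $Z$ lies in the convex set $\cK^-$, whose point of least norm is $\bar Z$. Therefore
$$|Z|^2\ge|\bar Z|^2+|Z-\bar Z|^2>|\bar Z|^2+\delta^2/5.$$
A node with $\cK^-\ne\emptyset$ thus has depth at most $10/\delta^2$. Unless we stop with (i), the tree has at most $2^{1+10/\delta^2}=N$ leaves, and their cells cover $\Ball$.
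\end{proof}

\begin{corollary}\label{cor:helly}
Under the hypotheses of Theorem \ref{thm:piece}, there is a set $J$ of at most $60kN$ indices such that
$$\min\{f(x):x\in\Ball,\ g_j(x)\le0\ (j\in J)\}\ \ge\ \min\{f(x):x\in\Ball,\ g_j(x)\le\varepsilon\ (\forall j)\}-\varepsilon,$$
where $\min\emptyset=+\infty$. In particular, if every family of at most $60kN$ constraints has a solution in $\Ball$, then some point of $\Ball$ satisfies all constraints within $\varepsilon$.
\end{corollary}

\begin{proof}
For every $\gamma$ below the right-hand side, (i) fails. The constraints used in (ii) then form a set $J$ for which the left-hand side exceeds $\gamma$. There are only finitely many sets $J$, so one of them serves for all such $\gamma$.
\end{proof}

Helly theorems free of the dimension are known for convex sets; see Adiprasito et al.\ \cite[2020]{ABMT}. In Corollary \ref{cor:helly}, bounded overlap takes the place of convexity, and Example \ref{ex:net} shows that it cannot be dropped.

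\medskip
We turn to exact computation. Let the data be rational, with every entry written out, and let $L$ be their total binary length.

\begin{theorem}\label{thm:exact}
Let $k\ge1$ be given, and suppose that $\kappa(U)\le k$ for some open set $U\supset\D$. In $L^{O(k)}$ bit operations one can decide whether {\rm(P)} is infeasible or unbounded. In the remaining case one can, within the same bound, compute $\nu^*$ as a real algebraic number and decide whether it is attained.
\end{theorem}

We use the following case of Renegar's theorem \cite[1992]{Re}. Consider a formula over $\R$ with one block of $v$ quantified variables and at most three free variables. Suppose it is built from $s\ge2$ integer polynomials of degree at most $d\ge2$ and coefficient length at most $\tau$. Then an equivalent quantifier-free formula can be computed with $\tau^{O(1)}(sd)^{O(v)}$ bit operations and $(sd)^{O(v)}$ evaluations of the underlying Boolean function.

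The deformation and the parametrization in Steps 1 and 2 adapt the method of Grigoriev and Pasechnik \cite{GP}. Bienstock and Michalka \cite[2014]{BM} enumerate active sets in a similar way for variants of the trust region subproblem.

\begin{proof}
Put $g_0=f$ and $g_{m+1}(x)=\|x\|^2$, and extend the notation $B_j,b_j$ accordingly. For $0\le j\le m+1$ let
$$E_j={\rm diag}\Big(\frac1{j+1},\dots,\frac1{j+n}\Big),\qquad g_j^\delta(x)=g_j(x)+\delta\,x^TE_jx.$$
For a nonempty $I\subset\{0,\dots,m+1\}$ and $\lambda\in\R^I$ let
$$H=\sum_{j\in I}\lambda_j(B_j+\delta E_j),\qquad b=\sum_{j\in I}\lambda_jb_j.$$

\noindent\emph{Step 1: for all but finitely many $\delta$, we have $\dim\ker H<|I|$ for every $I$ and every $\lambda\neq0$.} Fix $I$. In the product of complex projective spaces $\mathbb P^{|I|-1}\times\mathbb P^1$, consider the pairs $([\lambda],[\alpha:\delta])$ for which $\sum_{j\in I}\lambda_j(\alpha B_j+\delta E_j)$ has a kernel of dimension at least $|I|$. They form an algebraic set. Its projection to $\mathbb P^1$ is algebraic, because projective space is complete. Every square submatrix of the Cauchy matrix $(1/(i+j))$ is nonsingular, so $\sum_{j\in I}\lambda_jE_j$ has fewer than $|I|$ zeros on its diagonal. The projection therefore misses $[0:1]$, and so it is finite.

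\smallskip
\noindent\emph{Step 2: candidate points.} Take $I$ with $|I|\le k+2$, and $J\subset\{1,\dots,n\}$ with $|J|\le k+1$. Write $J'$ for the complement of $J$. Whenever the principal submatrix $H_{J'J'}$ is nonsingular, the parameters $(\delta,\lambda,y_J)$ determine a point $y\in\R^n$ by
\begin{equation}\label{chart}
y_{J'}=-H_{J'J'}^{-1}\big(b_{J'}+H_{J'J}\,y_J\big).
\end{equation}
(If $J'$ is empty, then $y=y_J$.) Let $\mathcal C$ be the set of all points so obtained. There are $L^{O(k)}$ pairs $(I,J)$, each with at most $2k+4$ parameters.

\smallskip
\noindent\emph{Step 3: for all real $R$ and $\gamma$, the following two statements are equivalent.}
\begin{align}
&(\exists x\in\D)\quad\|x\|^2\le R,\quad f(x)\le\gamma;\label{true}\\
&(\forall\varepsilon>0)(\exists y\in\mathcal C)\quad\|y\|^2\le R+\varepsilon,\ \ f(y)\le\gamma+\varepsilon,\ \ \max_{1\le j\le m}g_j(y)\le\varepsilon.\label{cand}
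\end{align}
By compactness, \eqref{cand} implies \eqref{true}. Conversely, let $x$ be as in \eqref{true}. It suffices to treat small $\varepsilon$, and for these compactness gives
$$\{y:\|y\|^2\le R+\varepsilon,\ \max_{1\le j\le m}g_j(y)\le\varepsilon\}\subset U.$$
Choose $\delta>0$ outside the finite set of Step 1, with $\delta(R+\varepsilon)<\varepsilon$, and consider
$$\min\{g_0^\delta(y):\ g_j^\delta(y)\le\varepsilon\ (1\le j\le m),\ \ g_{m+1}^\delta(y)\le R+\varepsilon\}.$$
We have $g_j\le g_j^\delta$ everywhere, and $g_j^\delta(y)<g_j(y)+\varepsilon$ when $\|y\|^2\le R+\varepsilon$. So the feasible set is compact and contains $x$, and a minimizer $y$ satisfies the inequalities in \eqref{cand}. In particular $y\in U$.

If a constraint $j$ with $1\le j\le m$ is active at $y$, then $g_j(y)>0$. So at most $k$ of these constraints are active. The Fritz John conditions now give $Hy=-b$ for some $I$ with $|I|\le k+2$ and some $\lambda\ne0$. By Step 1, $\rank H\ge n-k-1$. A symmetric matrix of rank $r$ has a nonsingular principal submatrix of order $r$. Hence \eqref{chart} holds for a suitable $J$, and $y\in\mathcal C$.

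\smallskip
\noindent\emph{Step 4: elimination.} For each $(I,J)$, substitute \eqref{chart} into the inequalities of \eqref{cand}, multiply them by $(\det H_{J'J'})^2$, and add the condition $\det H_{J'J'}\ne0$. This gives $m+3$ polynomials of degree $O(n)$ in the parameters and in $R,\gamma,\varepsilon$. They can be computed by interpolation in time $L^{O(k)}$.

Eliminate the parameters separately for each $(I,J)$, and take the disjunction. The result is a formula in $R,\gamma,\varepsilon$ whose length and degree are $L^{O(k)}$. Next eliminate $\forall\varepsilon>0$, and then $\exists R$. Each of these two steps has $v=1$, so the total cost is still $L^{O(k)}$. By Step 3 we obtain a quantifier-free description of
$$\{\gamma:\ f(x)\le\gamma\text{ for some }x\in\D\}.$$
This set is $\emptyset$, $\R$, $(\nu^*,\infty)$ or $[\nu^*,\infty)$. Univariate root isolation tells which case occurs and produces $\nu^*$.
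\end{proof}

The exponent has the right order. The argument is the usual one for $k$-SUM; compare P\u{a}tra\c{s}cu and Williams \cite[2010]{PW}.

\begin{proposition}\label{prop:eth}
Under the Exponential Time Hypothesis there is $c>0$ such that, for every sufficiently large fixed $k$, no algorithm decides $\nu^*\le0$ on {\rm[$k$-Overlap]} in time $O(L^{ck})$.
\end{proposition}

\begin{proof}
By the sparsification lemma \cite[2001]{IPZ} and the standard reduction from 3-SAT, the hypothesis gives $c_0>0$ such that Subset Sum with $r$ integers of $O(r)$ bits cannot be solved in time $O(2^{c_0r})$. Given an instance with target $t$, split the integers into $k$ groups of nearly equal size. If $s_1<\dots<s_q$ are the subset sums of group $i$, impose
$$s_1-x_i\le0,\qquad x_i-s_q\le0,\qquad(x_i-s_l)(s_{l+1}-x_i)\le0\quad(1\le l<q).$$
These constraints say that $x_i\in\{s_1,\dots,s_q\}$, and no point violates two of them. So $\kappa(\R^k)\le k$. With $f=(x_1+\dots+x_k-t)^2$, we have $\nu^*\le0$ exactly when the instance is solvable. Both $L$ and the construction time are at most $2^{r/k}r^{O(1)}$. Take $c=c_0/2$ and $k>2/c_0$.
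\end{proof}

\subsection{Locating an optimal solution}

In the setting of Theorem \ref{thm:exact}, suppose that $\nu^*$ is attained. Step 4 provides a quantifier-free formula for \eqref{true}. Add the condition $\gamma=\nu^*$ and eliminate $\gamma$. This yields an integer $R$ of length $L^{O(k)}$ such that some optimal solution has $\|x\|^2\le R$.

Call a closed rational box $Q$ \emph{good} if \eqref{cand} holds with this $R$, with $\gamma=\nu^*$, and with the extra condition $y\in Q$. We note four facts.
\begin{itemize}
\item The box $[-R-1,R+1]^n$ is good, by Step 3.
\item If a good box is halved, one of the halves serves for arbitrarily small $\varepsilon$, and so it is good.
\item A good box contains an optimal solution, by compactness.
\item Goodness is decided as in Step 4, since $y\in Q$ adds $2n$ inequalities and no variable.
\end{itemize}
Bisection therefore finds a rational point within distance $2^{-\beta}$ of an optimal solution in $L^{O(k)}\beta^{O(1)}$ bit operations, for any integer $\beta\ge1$.

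\section{Final Discussions}

Crossing level sets do not by themselves make (P) hard. The results above place the difficulty in the number of constraints that can fail at one point. Up to $k=\mu(\cL)$ a single Lagrangian suffices under Assumptions 1 and 2, and Theorem \ref{thm:S}(ii) shows that this threshold is exact for every $\cL$. For unstructured real data it equals one. Beyond it strong duality can fail, but polynomial solvability remains for each fixed $k$.

Some limits should be stated. The algorithm of Theorem \ref{thm:exact} rests on quantifier elimination and is not meant for practical use. Theorem \ref{thm:piece} counts exactly solved convex programs, not bit operations. We also do not know the true number of constraints needed in Corollary \ref{cor:helly}. Our upper bound is $2^{O(k^2/\varepsilon^2)}$, while Example \ref{ex:chain} gives a lower bound of order $\varepsilon^{-1/2}$ for $k=2$. Whether the number is polynomial in $1/\varepsilon$ for each fixed $k$ is left open.

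\end{document}
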